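# The complexity of finding efficient solutions in robust multiple objective optimization with convex polynomial data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when efficient solutions of a robust multiple objective problem, with convex polynomial data and affinely parameterized uncertain constraints, can be found in polynomial time. Suppose first that the uncertain sets are rational polytopes given by linear inequalities. Then one can decide in polynomial time whether a feasible instance has an efficient solution. If it has one and a rational Slater point is given, one can also compute, in compressed form, a feasible point whose objective vector is within $\epsilon$ of an efficient value. Neither SOS-convexity nor a bound on the solutions is needed. Now fix any compact convex uncertain set that is semialgebraic over $\mathbb Q$ and is not a polytope. Then deciding whether an efficient solution exists is $\exists\mathbb R$-complete, already for rational linear data under the Slater condition. With two objectives it is NP-hard, and so is approximating an efficient value within distance one; for a disc, one uncertain constraint suffices. Thus, unless $\mathrm P=\mathrm{NP}$, polytopes are the only such sets with a polynomial-time existence test. The hard instances have unbounded feasible sets.

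**Keywords** Multiobjective optimization · Robust optimization · Convex polynomials · Computational complexity · Existential theory of the reals

**Mathematics Subject Classification** 90C29 · 90C17 · 90C60

## 1 Introduction

We start from a multiple objective problem with uncertain constraints:

$$\text{(UMP)}\qquad \min\ f(x):=(f_1(x),\dots,f_p(x))\quad\text{s.t.}\quad g_i(x,u_i)\le0,\ \ i=1,\dots,m.$$

Here $x\in\mathbb R^n$, the parameter $u_i$ lies in a nonempty compact convex set $\mathcal U_i\subset\mathbb R^{q_i}$, and

$$g_i(x,u_i)=g_i^0(x)+\sum_{r=1}^{q_i}u_i^rg_i^r(x).$$

All $f_j$ and $g_i^r$ are polynomials. The $f_j$ are convex, and so is $g_i(\cdot,u_i)$ for each $u_i\in\mathcal U_i$. The robust counterpart is

$$\text{(RMP)}\qquad \min\ f(x)\quad\text{s.t.}\quad g_i(x,u_i)\le0,\ \ \forall u_i\in\mathcal U_i,\ i=1,\dots,m.$$

Jiao and Lee (2021) studied (RMP) for SOS-convex data and restricted spectrahedral uncertain sets. They obtained an efficient solution from $p$ successive $\epsilon$-constraint problems, each solved as a semidefinite program, under regularity conditions and provided that each minimum is attained. They called the problem tractable in this sense and asked about more general uncertainty. This leaves open how to reach a point from which the minima are attained, and for which uncertain sets the whole task takes polynomial time. The following is known.

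- For $p=1$, attainment in a semidefinite program is itself a semidefinite feasibility problem (Ramana 1997). The NP-hardness results of Ahmadi and Zhang (2020) on attainment concern nonconvex problems. Slot et al. (2025) minimize a convex polynomial over a polyhedron, to accuracy $\epsilon$, in polynomial time. With convex quadratic constraints, however, all solutions can have doubly exponential norm.
- For $p\ge2$, there are further exact relaxations of scalarized problems (Lee et al. 2021; Jiang et al. 2026) and existence criteria (Jiao et al. 2026). We know of no hardness result for the existence of efficient solutions of such convex problems.

We show that the dividing line runs between polytopes and all other convex sets. Our contributions are as follows.

(i) For rational polytopes given by inequalities, existence of an efficient solution of a feasible instance is decidable in polynomial time. Given a rational Slater point, an efficient value can be approximated in polynomial time (Theorem 3.1). For $p=1$, this extends the result of Slot et al. (2025) to arbitrarily many robust convex polynomial constraints.

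(ii) For every compact convex set that is not a polytope, both tasks are NP-hard, with two linear objectives, linear constraints of which only one is uncertain, and a given Slater point (Theorem 3.2). The coefficients may involve finitely many real constants that depend on the set. None are needed for a ball.

(iii) For every compact convex set that is semialgebraic over $\mathbb Q$, the existence problem with rational linear data is in P if the set is a polytope, and is $\exists\mathbb R$-complete otherwise (Theorem 3.3). It is also $\exists\mathbb R$-complete for the class of Jiao and Lee (Corollary 3.1).

The source of hardness is a tangent direction of the uncertain set that is not a feasible direction. It yields one uncertain constraint that allows any other constraints to be violated at an arbitrarily small, but positive, price. The closure of the set of objective vectors does not depend on those other constraints, yet every efficient solution must satisfy them.

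Several ingredients come from earlier work. Deleting constraints along recession directions is classical (Tarasov and Khachiyan 1980; Caron and Obuchowska 1995; Belousov and Klatte 2002). Compressed representation of large solutions also goes back to Tarasov and Khachiyan; see Khachiyan (1984). For fixed degree and explicitly listed scenarios, (i) is close to that work. What it adds is the treatment of exponentially many scenarios and, through a growth bound of Slot et al. (2025), of sparse polynomials of arbitrary degree. Encoding a hard problem in a polygon with exponentially many vertices follows Pardalos and Vavasis (1991); see also Sugishita and Carvalho (2025). Simulating squares by a curved function at a tiny scale is an idea of Miltzow and Schmiermann (2024).

Section 2 collects preliminaries, Section 3 contains the main results, Section 4 works out two examples, and Section 5 concludes.

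## 2 Notation and preliminaries

Inequalities between vectors are componentwise, $\mathbf 1=(1,\dots,1)$, and $\|\cdot\|$ is the Euclidean norm. Let $K$ be the feasible set of (RMP).

**Definition 2.1** A point $\bar x\in K$ is an *efficient solution* if no $x\in K$ satisfies $f(x)\le f(\bar x)$ and $f(x)\ne f(\bar x)$. It is *weakly efficient* if no $x\in K$ satisfies $f_j(x)<f_j(\bar x)$ for all $j$. The vector $f(\bar x)$ is then called an *efficient*, respectively *weakly efficient*, *value*.

A constraint is *certain* if it does not involve $u_i$, in which case we take $q_i=0$. It is *linear* if it is affine in $x$. A *strict solution* satisfies every constraint strictly, for all values of the parameters. Strict solutions form an open set. A *Slater point* is a point of $K$ that satisfies strictly all constraints except possibly the certain linear ones.

We work in the Turing model. Unless stated otherwise, a polynomial is given by its nonzero terms, with rational coefficients in binary and exponents in unary. Convexity of the input is a promise. The symbol $\mathrm{poly}$ denotes a fixed polynomial in the input length, which may change from line to line. We use the standard size estimates and algorithms for rational polyhedra in Grötschel et al. (1993).

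The class $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the problems that reduce in polynomial time to the existential theory of the reals. We need three facts about it.

**Proposition 2.1**

(a) *It is $\exists\mathbb R$-complete to decide whether given integer polynomials $Q_1,\dots,Q_r$ of degree at most two have a common zero in $[-1,1]^n$.*

(b) *If they have none, then $\max_i|Q_i|\ge2^{-2^{\mathrm{poly}}}$ on $[-1,1]^n$.*

(c) *A problem belongs to $\exists\mathbb R$ if its yes-instances are exactly those having a real certificate of polynomial length that is accepted in polynomially many arithmetic operations and comparisons.*

Schaefer (2013) proves (a) for the unit ball, which one slack variable turns into a quadratic equation. Part (b) is the bound of Jeronimo et al. (2013) applied to $\sum_iQ_i^2$. For (c), see Erickson et al. (2020).

For a convex polynomial $g$, put

$$\operatorname{Lin}(g):=\{h:\nabla^2g(x)h=0\ \text{ for all }x\}.$$

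For $h\in\operatorname{Lin}(g)$ we have $g(x+th)=g(x)+t\langle\nabla g(0),h\rangle$, and we call $\langle\nabla g(0),h\rangle$ the *slope* of $g$ along $h$. The space $\operatorname{Lin}(g)$ is computed by Gaussian elimination on the coefficients of the partial derivatives. Since Hessians are positive semidefinite, $\operatorname{Lin}$ of a positive combination of convex polynomials is the intersection of the individual spaces.

The next lemma is contained in Slot et al. (2025, Theorem 1.3), which builds on Ahmadi et al. (2024). We include a short proof.

**Lemma 2.1** *A rational convex polynomial $\psi$ satisfies $\psi(x)\ge2^{-\mathrm{poly}}\|x\|^2-2^{\mathrm{poly}}$ on $\operatorname{Lin}(\psi)^\perp$.*

*Proof* Let $D=\max\{2,\deg\psi\}$. For any $x,z$, the polynomial
$$r(t)=(x-z)^T\nabla^2\psi(z+t(x-z))(x-z)$$
is nonnegative. By Markov's inequality, it is at least half of its maximum over $[0,1]$ on a subinterval of length $1/(4D^2)$. Hence $\int_0^1(1-t)r(t)\,dt\ge r(0)/(64D^4)$, and Taylor's formula gives

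$$\psi(x)\ge\psi(z)+\langle\nabla\psi(z),x-z\rangle+\frac{(x-z)^T\nabla^2\psi(z)(x-z)}{64D^4}.\tag{1}$$

The Hessians at the points of $\{0,\dots,D\}^n$ have common kernel $\operatorname{Lin}(\psi)$. Choose $z_1,\dots,z_n$ in this grid whose Hessians already have that common kernel. The sum of these Hessians is a rational positive semidefinite matrix of polynomial size, so its nonzero eigenvalues are at least $2^{-\mathrm{poly}}$. Add the inequalities (1) for $z_1,\dots,z_n$ and absorb the linear terms. ∎

For a convex set $\mathcal U$ and $u\in\mathcal U$, let $T_{\mathcal U}(u):=\mathbb R_+(\mathcal U-u)$ be the cone of feasible directions. The following fact goes back to Mirkil (1957) and Klee (1959).

**Lemma 2.2** *If a compact convex set $\mathcal U$ is not a polytope, then there are $\bar u\in\mathcal U$ and $v\in\overline{T_{\mathcal U}(\bar u)}\setminus T_{\mathcal U}(\bar u)$.*

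*Proof* Suppose that all cones $T_{\mathcal U}(u)$ are closed. We show by induction on the dimension that $\mathcal U$ is a polytope.

Fix $u$, let $T=T_{\mathcal U}(u)$, and let $\Lambda$ be its lineality space. If $T\ne\Lambda$, the pointed cone $T\cap\Lambda^\perp$ has a compact base $B=\{b\in T\cap\Lambda^\perp:\langle e,b\rangle=1\}$, and $\dim B<\dim\mathcal U$. For $b\in B$ and small $\eta>0$,
$$T_B(b)=(T+\mathbb Rb)\cap\Lambda^\perp\cap e^\perp,\qquad T+\mathbb Rb=T_{\mathcal U}(u+\eta b).$$
So $T_B(b)$ is closed, and $B$ is a polytope by induction.

In either case $T$ is finitely generated, so $\mathcal U$ coincides with $u+T$ near $u$. Therefore some neighborhood of $u$ contains no extreme point other than possibly $u$. By compactness, $\mathcal U$ has finitely many extreme points. ∎

## 3 Finding efficient solutions of (RMP)

### 3.1 Polytopes

In this subsection, each $\mathcal U_i$ is a polytope given by rational linear inequalities, which are part of the input. It may have exponentially many vertices.

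Let $\Phi=(\Phi_1,\dots,\Phi_m)$, where $\Phi_i$ is a possibly empty face of $\mathcal U_i$. We record a nonempty face by the defining inequalities that are tight on it. Put

$$K(\Phi):=\{x:g_i(x,u)\le0,\ \forall u\in\Phi_i,\ i=1,\dots,m\}.$$

Let $G(\Phi)$ be the finite family consisting of the $f_j$ and of the $g_i(\cdot,u)$ with $u$ a vertex of $\Phi_i$. A vector $h$ is a *reducing direction* for $\Phi$ if it lies in $\operatorname{Lin}(\gamma)$ for all $\gamma\in G(\Phi)$, all slopes along $h$ are nonpositive, and at least one is negative.

**Lemma 3.1** *In time polynomial in the length of the original input, one can find a rational reducing direction for $\Phi$ or decide that none exists.*

*Proof* For each nonempty $\Phi_i$, compute a rational point $w_i$ in its relative interior, and put

$$\psi:=\sum_{j}f_j+\sum_{i:\,\Phi_i\neq\emptyset}g_i(\cdot,w_i).\tag{2}$$

This is a combination of all members of $G(\Phi)$ with positive weights. Hence $\operatorname{Lin}(\psi)$ is the intersection of their spaces, and the reducing directions are, up to scaling, the solutions $h\in\operatorname{Lin}(\psi)$ of

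$$\langle\nabla f_j(0),h\rangle\le0\ \ \forall j,\qquad\max_{u\in\Phi_i}\langle\nabla_xg_i(0,u),h\rangle\le0\ \ \text{if }\Phi_i\ne\emptyset,\qquad\langle\nabla\psi(0),h\rangle\le-1.$$

By linear programming duality, this is a linear system of polynomial size in $h$ and additional multipliers. ∎

When there is no reducing direction, solutions of doubly exponential size can be avoided.

**Lemma 3.2** *Suppose that $\Phi$ has no reducing direction. Let $W$ be the space of directions along which all members of $G(\Phi)$ are constant. If $\beta\ge1$, $x\in W^\perp$, and $\gamma(x)\le\beta$ for all $\gamma\in G(\Phi)$, then $\|x\|\le2^{\mathrm{poly}}\beta$.*

*Proof* Let $\psi$ be as in (2), and let $V=\operatorname{Lin}(\psi)\supseteq W$. The polyhedron

$$\{h\in V\cap W^\perp:\langle\nabla\gamma(0),h\rangle\le1\ \ \forall\gamma\in G(\Phi)\}$$

is bounded, since a nonzero recession direction would be reducing. Each of its defining constraints has polynomial size, so its vertices have norm at most $2^{\mathrm{poly}}$.

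Write $x=x'+h$ with $x'\in V^\perp$ and $h\in V\cap W^\perp$. By convexity, for every $\gamma\in G(\Phi)$,
$$\beta\ge\gamma(x)\ge\gamma(0)+\langle\nabla\gamma(0),x'\rangle+\langle\nabla\gamma(0),h\rangle .$$
It follows that $\|h\|\le2^{\mathrm{poly}}(\beta+\|x'\|)$. Lemma 2.1 now gives

$$(p+m)\beta\ge\psi(x)=\psi(x')+\langle\nabla\psi(0),h\rangle\ge2^{-\mathrm{poly}}\|x'\|^2-2^{\mathrm{poly}}(\beta+\|x'\|).$$

This bounds $x'$, and then $h$, as required. ∎

**Theorem 3.1** *Let the $\mathcal U_i$ be rational polytopes given by linear inequalities, and assume that $K\ne\emptyset$.*

(a) *One can decide in polynomial time whether* (RMP) *has an efficient solution.*

(b) *Suppose that it has one, and that a rational Slater point $x^0$ and a rational $\epsilon>0$ are part of the input. In polynomial time one can compute rational vectors $\bar x,h_1,\dots,h_k$ and integers $e_1,\dots,e_k$, written in binary, such that*

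$$x:=\bar x+\sum_{l=1}^k2^{e_l}h_l\in K,\qquad f(x)=f(\bar x),\tag{3}$$

*and some efficient solution $x^*$ satisfies*

$$f(x)-\epsilon\mathbf 1\le f(x^*)\le f(x)\le f(x^0)+\epsilon\mathbf 1.\tag{4}$$

*Proof* (a) Start with $\Phi^0=(\mathcal U_1,\dots,\mathcal U_m)$. In round $l$, apply Lemma 3.1 to $\Phi^{l-1}$. Stop if there is no reducing direction, or if some $f_j$ has negative slope along the direction $h_l$ found. Otherwise put

$$\Phi_i^l:=\{u\in\Phi_i^{l-1}:\langle\nabla_xg_i(0,u),h_l\rangle=0\}.$$

These sets are again faces, and at least one has shrunk. So there are at most $1+\sum_i(q_i+1)$ rounds, each taking polynomial time.

Let $x\in K(\Phi^l)$. Along $x+th_l$, the objectives and the remaining vertex constraints are constant, while the finitely many deleted vertex constraints tend to $-\infty$. Hence $x+th_l\in K(\Phi^{l-1})$ for large $t$. The final tuple $\Phi=\Phi^k$ therefore satisfies

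$$f(K(\Phi))=f(K).\tag{5}$$

Suppose that we stopped because an objective has negative slope along a reducing direction $h$. Then every $x\in K(\Phi)$ is dominated by $x+h\in K(\Phi)$. By (5), there is no efficient solution.

Suppose that we stopped because there is no reducing direction. Fix $z\in K(\Phi)$. The set $\{x\in K(\Phi):f(x)\le f(z)\}$ and the map $f$ are invariant under $W$. By Lemma 3.2, the intersection of this set with $W^\perp$ is compact. Thus $\sum_jf_j$ attains its minimum on the set, and a minimizer is efficient in $K(\Phi)$. By (5),

$$\text{for each }z\in K(\Phi)\text{, (RMP) has an efficient solution }x^*\text{ with }f(x^*)\le f(z).\tag{6}$$

(b) We are in the second case. Consider the scalar problem

$$\min\ \sum_jf_j(x)\quad\text{s.t.}\quad x\in K(\Phi),\quad f(x)\le f(x^0)+\epsilon\mathbf 1.\tag{7}$$

By Lemma 3.2, its value is unchanged if we add $\|x\|\le R$, for a suitable $R=2^{\mathrm{poly}}>\|x^0\|+1$.

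Let $P$ be the polyhedron defined by the remaining certain linear constraints. At $x^0$, every other constraint of (7) has slack at least $2^{-\mathrm{poly}}$. Move $x^0$ slightly towards a relative interior point of $P$. This gives a rational center of a ball of radius $2^{-\mathrm{poly}}$, within the affine hull of $P$, that lies in the bounded feasible set.

Membership in that set is tested by linear programming over the $\Phi_i$. The objective has Lipschitz constant at most $2^{\mathrm{poly}}$ near the set. Apply the ellipsoid method (Grötschel et al. 1993, Theorem 4.3.13) in the affine hull, and contract its output slightly towards the center. In polynomial time we obtain a rational feasible point $\bar x$ of (7) whose value is within $\epsilon$ of the minimum.

Take $x^*$ from (6) with $z=\bar x$. It is feasible for (7), so $\sum_j(f_j(\bar x)-f_j(x^*))\le\epsilon$. All terms are nonnegative, and (4) follows once (3) is established.

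Let $D\ge1$ bound the degrees. Choose an integer $M=\mathrm{poly}$ with the following properties:

- $1+\|\bar x\|\le2^M$ and $\|h_l\|\le2^M$ for all $l$;
- $|\gamma(x)|\le2^M(1+\|x\|)^D$ for all $\gamma\in G(\Phi^0)$ and all $x$;
- each constraint deleted in round $l$ has slope at most $-2^{-M}$ along $h_l$.

Put $x^{(k)}=\bar x$ and $N_k=M$. For $l=k,\dots,1$, define

$$e_l=2M+DN_l,\qquad x^{(l-1)}=x^{(l)}+2^{e_l}h_l,\qquad N_{l-1}=e_l+M+1.$$

Inductively, $1+\|x^{(l)}\|\le2^{N_l}$. A constraint deleted in round $l$ has value at most $2^{M+DN_l}-2^{e_l-M}=0$ at $x^{(l-1)}$. So $x^{(l-1)}\in K(\Phi^{l-1})$, and $f$ is unchanged. The integers $e_l$ have polynomially many bits. This proves (3). ∎

**Remark 3.1** No strict feasibility is required of the bounds $f(x)\le f(x^0)$ used in the $\epsilon$-constraint method. If only a rational point of $K$ is known, it is a Slater point for the relaxed constraints $g_i\le\epsilon$, and (b) applies to the relaxed problem.

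### 3.2 Other uncertain sets: two objectives

From now on, $\mathcal U\subset\mathbb R^q$ is a fixed nonempty compact convex set. A *$\mathcal U$-system* is a finite system of linear inequalities, each of which is either certain or uncertain with uncertain set $\mathcal U$.

**Definition 3.1** A *switch* is a homogeneous $\mathcal U$-system, in variables $s,\mu$ and auxiliary variables, with two properties:

(S1) every solution has $s\ge0$, and has $\mu\le0$ if $s=0$;

(S2) every pair $s>0$, $\mu>0$ extends to a strict solution.

**Lemma 3.3** *Let $\bar u\in\mathcal U$ and $v\in\overline{T_{\mathcal U}(\bar u)}\setminus T_{\mathcal U}(\bar u)$. The following system, with auxiliary vector $a$, is a switch:*

$$\langle a,u-\bar u\rangle\le s\quad\forall u\in\mathcal U,\qquad\mu\le\langle a,v\rangle.\tag{8}$$

*Proof* Taking $u=\bar u$ gives $s\ge0$. If $s=0$, then $\langle a,\cdot\rangle$ is nonpositive on $T_{\mathcal U}(\bar u)$ and on its closure. Hence $\mu\le0$.

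Given $s,\mu>0$, put $\eta=s/(2\mu)$. Since $\bar u+\eta v\notin\mathcal U$, there is $a$ with
$$0\le\max_{u\in\mathcal U}\langle a,u-\bar u\rangle<\eta\langle a,v\rangle.$$
Scale $a$ so that $\langle a,v\rangle=2\mu$. Both constraints in (8) are then strict. ∎

A switch lets us combine efficiency with arbitrary further linear conditions. Given a set $X$, a linear map $f=(f_1,\dots,f_p)$, and affine functions $c_1,\dots,c_r$, consider

$$\text{(SP)}\qquad\min\ f(x)+s\mathbf 1\quad\text{s.t.}\quad x\in X,\quad c_k(x)\le\mu\ \ (k=1,\dots,r),\quad(s,\mu)\text{ satisfies a switch}.$$

**Lemma 3.4** *Suppose that $X=\{x(t,\delta):t\in\mathbb R^{p-1},\ \delta\in\mathbb R^l_+\}$ and*

$$f(x(t,\delta))=(-t,F(t,\delta)),$$

*where $F$ is continuous and strictly increasing in each scalar argument. Then the efficient values and the weakly efficient values of* (SP) *coincide. They are the vectors $f(x(t,0))$ for which $c_k(x(t,0))\le0$ for all $k$.*

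*Proof* By (S2), every $x\in X$ extends to a feasible point with any prescribed $s>0$.

Consider a weakly efficient solution, with $x=x(t,\delta)$. If $s>0$, halving $s$ improves all objectives. So $s=0$, and (S1) gives $c_k(x)\le0$ for all $k$. If $\delta\ne0$, then $x(t+\eta\mathbf 1,0)$ is strictly better in all objectives for small $\eta>0$. It remains so when a small $s>0$ is added. Hence $\delta=0$.

Conversely, let $c_k(x(t,0))\le0$ for all $k$. Setting all variables of the switch to zero gives a feasible point with value $(-t,F(t,0))$. Suppose that a feasible point with parameters $t',\delta',s'$ is at least as good. Then $t'\ge t$ and $F(t',\delta')+s'\le F(t,0)$. Monotonicity forces $t'=t$, $\delta'=0$ and $s'=0$, so the two values are equal. ∎

**Theorem 3.2** *Let $\mathcal U$ be any compact convex set that is not a polytope. Consider instances of* (RMP) *with two linear objectives, certain linear constraints, and one uncertain linear constraint with uncertain set $\mathcal U$. Each instance comes with a rational strict solution. Its coefficients are rational, except for the coordinates of two vectors $\bar u,v$ that depend only on $\mathcal U$ and are entered as symbols.*

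(a) *It is NP-hard to decide whether an efficient solution exists. The same holds for weakly efficient solutions.*

(b) *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, for every instance that has an efficient solution, a rational vector within $\ell_\infty$-distance one of an efficient value.*

*For the Euclidean unit ball of any dimension $q\ge2$, all coefficients can be taken rational.*

*Proof* Lemmas 2.2 and 3.3 provide the switch (8). For the ball, take the first two unit vectors as $\bar u$ and $v$.

We reduce from 3-SAT with $n$ Boolean variables. Let $\Gamma(\xi)=8|\xi|-7$, and put

$$X=\{x\in\mathbb R^{n+1}:x_{k+1}\ge\Gamma(x_k),\ k=1,\dots,n\},$$
$$f_1(x)=-16^nx_1,\qquad f_2(x)=\sum_{k=1}^{n+1}16^{n+1-k}x_k.$$

The set $X$ is defined by $2n$ linear inequalities. It is parameterized by $t=16^nx_1$ and $\delta_k=x_{k+1}-\Gamma(x_k)\ge0$.

Increase one parameter while fixing the others. The first coordinate affected, say $x_k$, increases by some $\eta>0$. Then $x_{k+l}$ changes by at most $8^l\eta$, so $f_2$ increases by at least

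$$16^{n+1-k}\,\eta\,\Big(1-\sum_{l=1}^{n+1-k}2^{-l}\Big)>0.$$

Thus Lemma 3.4 applies.

Represent the $k$th Boolean variable by $x_k$ and its negation by $-x_k$. As the functions $c_k$, take $x_{n+1}-1$, $\ 1-x_{n+1}$, and, for each clause,

$$-\tfrac32-(\text{the sum of its three literals}).$$

If $\delta=0$ and $x_{n+1}=1$, downward induction gives
$$|x_k|=(7+x_{k+1})/8\in[3/4,1],\qquad k=1,\dots,n.$$
Moreover, every sign pattern of $(x_1,\dots,x_n)$ occurs exactly once. Read a positive sign as "true". The literals of a satisfied clause sum to at least $-5/4$, and those of an unsatisfied clause to at most $-9/4$. By Lemma 3.4, the efficient values of (SP), and its weakly efficient values, are in bijection with the satisfying assignments.

The point $x=0$, together with a fixed rational strict solution of the switch having $\mu>1$, is a strict solution. This proves (a).

For (b), let $y$ be within distance one of the efficient value $f(x)$, and put $\xi=-y_1/16^n$. The iterates of $\Gamma$ satisfy
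$$|\Gamma^{k-1}(\xi)-x_k|\le8^{k-1}16^{-n}<3/4,\qquad k=1,\dots,n.$$
So their signs form a satisfying assignment. We could therefore decide 3-SAT by running the algorithm for its polynomial time bound and checking the decoded assignment. ∎

**Remark 3.2** Theorem 3.2 is consistent with the theorems of Jiao and Lee (2021). It shows that their attainment hypothesis can conceal an NP-hard search for the starting point. An unbounded feasible set is necessary here, since a nonempty compact one always contains an efficient solution.

### 3.3 Semialgebraic uncertain sets

Assume now that $\mathcal U$ is *semialgebraic over $\mathbb Q$*, that is, defined by a Boolean combination of polynomial inequalities with rational coefficients. Let $\sigma(a)=\max_{u\in\mathcal U}\langle a,u\rangle$ be its support function.

The vectors $\bar u,v$ need not be rational. We first show that uncertain constraints with rational data can supply the irrational coefficients themselves.

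**Lemma 3.5** *Let $a^\circ\in\mathbb Q^q$, suppose that $\theta=\sigma(a^\circ)$ is algebraic, and let $\alpha\in\mathbb Q(\theta)$. There is a homogeneous $\mathcal U$-system with rational coefficients whose solution set projects onto $\{(x,y)\in\mathbb R^2:y\ge\alpha x\}$. Every pair with $y>\alpha x$ extends to a strict solution.*

*Proof* We first treat the half-plane $x\ge0$. Let $N$ be the degree of $\theta$. Choose $A\in\mathbb Q[\xi]$ of degree at most $N$ with $A(\theta)=\alpha$ and $A'(\theta)>0$. The second condition can be met by adding a rational multiple of the minimal polynomial of $\theta$.

Write $A-\alpha=(\xi-\theta)\rho$, so that $\rho(\theta)>0$. There is a rational basis $B_1,\dots,B_N$ of the polynomials of degree less than $N$ such that

$$B_k(\theta)>0,\qquad\rho=\sum_k\rho_kB_k\quad\text{with all }\rho_k>0.$$

Indeed, choose a real basis close to $\rho$ whose average is $\rho$, and perturb it to a rational one.

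Introduce variables $z_1,\dots,z_N$. Let $\ell$ be the linear functional on polynomials of degree at most $N$ given by $\ell(1)=x$ and $\ell(\xi^k)=z_k$. Consider the rational system

$$x\ge0,\qquad\ell(A)\le y,\qquad\ell(B_k)\langle a^\circ,u\rangle\le\ell(\xi B_k)\quad\forall u\in\mathcal U,\ k=1,\dots,N.\tag{9}$$

Taking $u$ with $\langle a^\circ,u\rangle=\theta$ shows that $\delta_k:=\ell((\xi-\theta)B_k)\ge0$. Hence
$$y\ge\ell(A)=\alpha x+\sum_k\rho_k\delta_k\ge\alpha x.$$

Conversely, if $x\ge0$ and $y\ge\alpha x$, then $z_k=\theta^kx$ solves (9), because $\ell(B_k)=xB_k(\theta)\ge0$.

Now let $x>0$ and $y>\alpha x$. The polynomials $1$ and $(\xi-\theta)B_k$ form a basis. We can therefore perturb $\ell$ so that $\ell(1)$ is unchanged and all $\delta_k$ are small and positive. The numbers $\ell(B_k)$ stay positive, so all constraints in (9) become strict.

For $x$ of either sign, introduce $x^+,y^+$. Apply (9) to $(x^+,y^+)$ with the constant $\alpha$, and to $(x^+-x,\ y-y^+)$ with the constant $-\alpha$. ∎

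Consequently, coefficients from $\mathbb Q(\theta)$ can be removed from a $\mathcal U$-system, provided that they do not multiply $u$. On the left side of each inequality "$\le0$", replace a term $\alpha x$ by a new variable $y\ge\alpha x$, taking $x=1$ for a constant term. This preserves the projection onto the old variables, strict solutions, and homogeneity.

**Lemma 3.6** *If $\mathcal U$ is not a polytope, then the following exist.*

(a) *A switch with rational coefficients.*

(b) *A strictly feasible $\mathcal U$-system with rational coefficients whose solution set projects onto $\{(t,y):y\ge\varphi(t)\}$. Here $\varphi:\mathbb R\to\mathbb R$ is Lipschitz, is analytic near $0$, and satisfies $\varphi(t)=t^2+O(t^3)$.*

*Proof* The semialgebraic function $\sigma$ is analytic on a dense open set with finitely many components. If its Hessian vanished there, $\sigma$ would be a maximum of finitely many affine functions, and $\mathcal U$ would be a polytope. So there is an open ball on which $\sigma$ is analytic and $\nabla^2\sigma\ne0$.

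Choose a nonzero $H\in\mathbb Q[a,y]$, of least degree in $y$, with $H(a,\sigma(a))=0$ on this ball. Then $\partial_yH(a,\sigma(a))$ does not vanish identically there. Choose a rational point $a^\circ$ of the ball at which it is nonzero. The number $\theta=\sigma(a^\circ)$ is algebraic. By implicit differentiation, the first and second derivatives of $\sigma$ at $a^\circ$ belong to $\mathbb Q(\theta)$.

Choose a rational vector $b$ with $\kappa:=\frac12b^T\nabla^2\sigma(a^\circ)b>0$, and put

$$\bar u=\nabla\sigma(a^\circ),\qquad v=\nabla^2\sigma(a^\circ)b\ne0.$$

Gradients of $\sigma$ lie in $\mathcal U$, so
$$v=\lim_{t\downarrow0}\frac{\nabla\sigma(a^\circ+tb)-\bar u}{t}\in\overline{T_{\mathcal U}(\bar u)}.$$
Homogeneity of $\sigma$ gives $\langle a^\circ,v\rangle=0$. Since $\bar u$ is the only maximizer of $\langle a^\circ,\cdot\rangle$ on $\mathcal U$, it follows that $v\notin T_{\mathcal U}(\bar u)$. Lemmas 3.3 and 3.5 give (a).

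For (b), put
$$\varphi(t)=\big(\sigma(a^\circ+tb)-\theta-t\langle\bar u,b\rangle\big)/\kappa.$$
This function has the stated properties. The inequality $y\ge\varphi(t)$ is equivalent to
$$\langle a^\circ+tb,u\rangle-\theta-t\langle\bar u,b\rangle-\kappa y\le0\quad\forall u\in\mathcal U.$$
Lemma 3.5 removes the irrational coefficients. ∎

Existence of an efficient solution is an $\exists\forall$ statement. The next lemma removes the universal quantifier by facial reduction (Borwein and Wolkowicz 1981). Let
$$C_{\mathcal U}=\{(a_0,a):a_0+\langle a,u\rangle\le0\ \ \forall u\in\mathcal U\}.$$

**Lemma 3.7** *Consider the problems $\min\{Lx:Ax+b\in\mathcal C\}$, where $L,A,b$ are rational, $L$ has $p$ rows, and $\mathcal C$ is a product of half-lines, positive semidefinite cones, and copies of the fixed cone $C_{\mathcal U}$. Deciding whether an efficient solution exists is in $\exists\mathbb R$.*

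*Proof* For a feasible point $\bar x$, define

$$\mathcal F_0=\mathcal C\times\mathbb R_+^p\times\mathbb R_+,\qquad\Lambda=\{(Ax+\omega b,\ \omega L\bar x-Lx,\ \omega):x\in\mathbb R^n,\ \omega\in\mathbb R\}.$$

The point $\bar x$ is efficient if and only if the $\mathbb R^p$-component vanishes on $\Lambda\cap\mathcal F_0$. For sufficiency, take $\omega=1$. For necessity, compare $\bar x$ with the feasible point $(x+\bar x)/(\omega+1)$.

A certificate consists of $\bar x$ and vectors $w_1,\dots,w_k\in\Lambda^\perp$, with $k\le\dim\mathcal F_0$, such that:

- $w_l$ is nonnegative on $\mathcal F_{l-1}$, where $\mathcal F_l:=\mathcal F_{l-1}\cap w_l^\perp$;
- the $\mathbb R^p$-component vanishes on $\mathcal F_k$.

Since $\Lambda\cap\mathcal F_0\subseteq\mathcal F_k$, a certificate proves efficiency.

Conversely, let $\bar x$ be efficient. As long as $\Lambda$ misses the relative interior of $\mathcal F_{l-1}$, separation gives $w_l\in\Lambda^\perp$ that is positive on this relative interior (Rockafellar 1970, Theorem 11.2). The dimension then drops. Eventually $\Lambda$ meets the relative interior of some $\mathcal F_k$. The nonnegative $\mathbb R^p$-component vanishes at such a point, and hence on all of $\mathcal F_k$.

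Every $\mathcal F_l$ is a product of faces of the factors, so a certificate can be checked factor by factor. Half-lines are trivial. For a semidefinite factor, test semidefiniteness on the current subspace and pass to the kernel, by Gaussian elimination. For $C_{\mathcal U}$, keep at most $q+1$ independent equations of the current face. Each test is then a fixed first-order formula, which is equivalent to a fixed quantifier-free one. Proposition 2.1(c) completes the proof. ∎

Let $\mathrm{EFF}(\mathcal U)$ be the following problem: given rational linear objectives and a rational $\mathcal U$-system, decide whether an efficient solution exists.

**Theorem 3.3** *Let $\mathcal U$ be a nonempty compact convex set that is semialgebraic over $\mathbb Q$.*

(a) *If $\mathcal U$ is a polytope, then $\mathrm{EFF}(\mathcal U)\in\mathrm P$.*

(b) *Otherwise $\mathrm{EFF}(\mathcal U)$ is $\exists\mathbb R$-complete, even when a rational strict solution is supplied.*

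(c) *In case* (b), *both conclusions of Theorem 3.2 hold for two objectives and purely rational data, with a number of uncertain constraints that depends only on $\mathcal U$.*

*Proof* (a) The vertices of $\mathcal U$ lie in a fixed real number field, so the instance is a multiobjective linear program over that field. It has an efficient solution exactly when it is feasible and no recession direction decreases one objective without increasing another. These are linear feasibility problems, solvable in polynomial time over a fixed real number field (Beling 2001).

(c) Use the switch of Lemma 3.6(a) in the proof of Theorem 3.2.

(b) Membership follows from Lemma 3.7. For hardness, let $Q_1,\dots,Q_r$ be as in Proposition 2.1(a), and let $\varphi$ be as in Lemma 3.6(b). Put
$$\tau(e):=\varphi(e+\varphi(e))-\varphi(e)=2e^3+O(e^4).$$
Fix a rational $e_0\in(0,1/4]$ and a positive integer $C$ such that, whenever $0<e\le e_0$ and $|t|\le2e$,

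$$0<\varphi(e)\le2e^2,\qquad|\varphi(t)-t^2|\le Ce^3,\qquad e^3\le\tau(e)\le3e^3.\tag{10}$$

Define $e_{k+1}=\varphi(e_k)$ and $e=e_N$, with $N$ to be chosen below. By (10), $0<e\le2^{-2^N}$.

Write each homogenized polynomial as a rational combination of squares:
$$e^2Q_i(z/e)=\sum_\lambda\gamma_{i\lambda}\,\lambda(z,e)^2.$$
Here $\lambda$ runs over the variables $z_1,\dots,z_n,e$ and the sums of two distinct ones. Put $M=C\max_i\sum_\lambda|\gamma_{i\lambda}|$, and consider the system

$$|z_k|\le e\quad(k=1,\dots,n),\qquad\Big|\sum_\lambda\gamma_{i\lambda}\,\varphi(\lambda(z,e))\Big|\le M\tau(e)\quad(i=1,\dots,r).\tag{11}$$

When all $|z_k|\le e$, the sum in (11) differs from $e^2Q_i(z/e)$ by at most $Me^3$. Thus a common zero $x\in[-1,1]^n$ gives the solution $z=ex$. Conversely, a solution of (11) gives a point $z/e\in[-1,1]^n$ with $|Q_i(z/e)|\le4Me$ for all $i$. By Proposition 2.1(b), for a suitable $N=\mathrm{poly}$, system (11) is solvable if and only if a common zero exists.

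Introduce a pair $(t_j,y_j)$, $j=1,\dots,J$, for each evaluation $y_j=\varphi(t_j)$ used above. The arguments are $e_0,\dots,e_{N-1}$, the number $e+\varphi(e)$, and the forms $\lambda(z,e)$. The relations among these arguments, and the inequalities (11), are rational linear conditions on $(t,y)$. Write them as $c_k(t,y)\le0$.

Choose an integer $\beta$ larger than the Lipschitz constant of $\varphi$, and put

$$X=\{(t,y):y_j\ge\varphi(t_j),\ j=1,\dots,J\},\qquad f(t,y)=\Big(-t_1,\dots,-t_J,\ \sum_j(y_j+\beta t_j)\Big).$$

Lemma 3.4 applies with $\delta_j=y_j-\varphi(t_j)$. Hence (SP) has an efficient solution if and only if (11) is solvable.

By Lemma 3.6, (SP) is described by a rational $\mathcal U$-system of polynomial size. To obtain a rational strict solution, use one fixed rational strict solution for every pair $(t_j,y_j)$. Then scale a fixed rational strict solution of the switch until $\mu$ exceeds all the $c_k$. ∎

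We finish with the class of Jiao and Lee (2021). There the $f_j$ are SOS-convex. The $g_i^r$ are SOS-convex for $0\le r\le t_i$ and affine for $r>t_i$. Each uncertain set is a compact set

$$\mathcal U_i=\Big\{u\in\mathbb R_+^{t_i}\times\mathbb R^{q_i-t_i}:A_i^0+\sum_ru^rA_i^r\succeq0\Big\}$$

that contains a point at which the matrix is positive definite. We assume that the data are rational and that all coefficients up to a common degree bound $2d$ are listed.

**Corollary 3.1** *For instances promised to be in this class, deciding whether* (RMP) *has an efficient solution is $\exists\mathbb R$-complete. It is NP-hard for $p=2$.*

*Proof* The unit disc is such an uncertain set, with $t_i=0$. Hardness therefore follows from Theorems 3.2 and 3.3.

For membership, let $L_y(g)=\sum_\alpha g_\alpha y_\alpha$, and let $M_d(y)$ be the moment matrix. Minimize $(L_y(f_1),\dots,L_y(f_p))$ subject to $y_0=1$, $M_d(y)\succeq0$, $Z_i\succeq0$, and
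$$L_y(g_i^r)+\langle A_i^r,Z_i\rangle\le0\quad\text{for all }i,r,\quad\text{with equality for }r>t_i.$$
By semidefinite duality, every $x\in K$ gives a feasible point with $y_\alpha=x^\alpha$. Conversely, let $(y,Z)$ be feasible and put $x=(L_y(x_1),\dots,L_y(x_n))$. Lasserre's (2009) inequality $g(x)\le L_y(g)$ for SOS-convex $g$ gives $x\in K$ and $f_j(x)\le L_y(f_j)$. These two steps are in the proofs of Theorems 3.1 and 3.2 of Jiao and Lee (2021), and neither uses the Slater condition.

The two problems thus have the same efficient values, and Lemma 3.7 applies. ∎

**Remark 3.3** For $p=1$, the problem in Corollary 3.1 is a semidefinite feasibility problem, whose complement also lies in $\exists\mathbb R$ (Ramana 1997). It is therefore not NP-hard unless $\mathrm{coNP}\subseteq\exists\mathbb R$. In this sense, the hardness begins with the second objective.

## 4 Numerical examples

The first example applies the construction of Theorem 3.2 to the formula $(b_1\vee b_2\vee b_2)\wedge(\neg b_1\vee\neg b_2\vee\neg b_2)$.

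**Example 4.1** Let $\mathcal U$ be the unit disc, and consider

$$\begin{aligned}\min\ \ &(-256x_1+s,\ \ 256x_1+16x_2+x_3+s)\\ \text{s.t.}\ \ &x_2\ge8|x_1|-7,\qquad x_3\ge8|x_2|-7,\\ &|x_3-1|\le\mu,\qquad|x_1+2x_2|-\tfrac32\le\mu,\qquad\mu\le a_2,\\ &a_1(u_1-1)+a_2u_2\le s\quad\forall u\in\mathcal U.\end{aligned}$$

There are four points with $\delta=0$ and $x_3=1$.

| $(x_1,x_2)$ | $x_1+2x_2$ | $f(x)$ | Efficient value |
|---|---|---|---|
| $(1,1)$ | $3$ | $(-256,273)$ | no |
| $(3/4,-1)$ | $-5/4$ | $(-192,177)$ | yes |
| $(-3/4,-1)$ | $-11/4$ | $(192,-207)$ | no |
| $(-1,1)$ | $1$ | $(256,-239)$ | yes |

So this convex problem has exactly two efficient values. If we add $|x_1-2x_2|-\frac32\le\mu$, it has none. Both problems are strictly feasible, and their sets of objective vectors have the same closure.

The second example shows why the compressed form (3) is needed.

**Example 4.2** Minimize $((x_1-3)^2,(x_1-4)^2)$ subject to
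$$u_kx_k^2\le x_{k+1},\quad\forall u_k\in[1/2,1],\ k=1,\dots,n-1.$$
The point $\frac12\mathbf 1$ is a Slater point, and the efficient solutions are the feasible points with $3\le x_1\le4$. Every feasible point whose value is within distance one of an efficient value has $x_1\ge2$. Hence $x_n\ge2^{2^{n-1}}$, and the point cannot be written in binary in polynomial time.

In Theorem 3.1, the unit vectors in the coordinates $x_n,x_{n-1},\dots,x_2$ are successive reducing directions. They delete all constraints and leave a problem in $x_1$ alone. One efficient solution of the form (3) is given by $x_1=3$ and $x_k=2^{2^k}$ for $k\ge2$.

## 5 Conclusions

For rational polytopal uncertainty, efficient values of robust convex polynomial problems can be approximated in polynomial time from a rational Slater point, without SOS-convexity or bounds on the solutions. For every other compact convex shape of the uncertain set, the same task is NP-hard with two linear objectives, once finitely many constants of the set are allowed as coefficients. For sets that are semialgebraic over $\mathbb Q$, no such constants are needed, and the existence problem with linear data is either in P or $\exists\mathbb R$-complete.

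Our $\exists\mathbb R$-hardness proof uses an unbounded number of objectives. We do not know whether a fixed number suffices.
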